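# The least Archimedean dependence that makes harmonic mean p-values valid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The harmonic mean of independent p-values is anti-conservative at every significance level, and the adjustment it needs diverges with the number of p-values. We determine how much positive dependence is required to reverse this. Consider the Archimedean copulas, defined in all dimensions, under which the unadjusted harmonic mean is valid for every number of p-values, all weights, and all levels up to $\alpha$. Such copulas exist for every $\alpha<1$, and the infimum of their Kendall's tau is asymptotic to $\alpha^2\log(1/\alpha)$ as $\alpha\to0$. We also show that the elliptical mixture of Student laws with $\nu>1$ and $\nu+1$ degrees of freedom makes the harmonic mean strictly conservative at all sufficiently small levels, for any fixed positive weights and correlation matrix of rank at least two. Thus sub-uniformity extends neither to all Archimedean nor to all elliptical copulas, which answers a question of Chen, Wang, Wang and Zhu.

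## 1 Preamble: Valid p-values and the diversification of Pareto losses

If $U_1,\dots,U_n$ are standard uniform p-values, then $X_i=1/U_i$ are Pareto losses with infinite mean. Their weighted harmonic mean is valid at level $p$ exactly when

$$
\mathbb P(w_1X_1+\dots+w_nX_n\ge x)\le \mathbb P(X_1\ge x),\qquad x=1/p. \tag{1}
$$

In risk management, (1) says that diversification does no harm at the threshold $x$. Three lines of work bear on it.

(a) *Stochastic dominance.* The reverse of (1) holds at every threshold under independence and several forms of negative dependence (Chen, Embrechts and Wang, 2025; Chen and Shneer, 2024). Miao, Chen and Li (2026) obtain results of this kind for background risk models and, under parameter conditions, for common Archimedean families. Their Remark 1 shows that the dominance fails at some threshold for an ordinal sum of two independence copulas. This is the closest earlier example to ours.

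(b) *Tail asymptotics.* For fixed $n$, the two sides of (1) are asymptotically equivalent under multivariate regular variation (Gui et al., 2025; Chakraborty et al., 2025). Liu (2026) derives second-order terms in fixed dimension for several models, including the t and Clayton copulas.

(c) *Bounded losses.* Truncating heavy-tailed losses can restore the benefit of diversification, as studied by Ibragimov and Walden (2007).

Our main construction combines the ordinal-sum idea in (a) with the truncation effect in (c). The difficulty is to obtain (1) for all dimensions, all weights and all large thresholds at once, with as little dependence as possible.

## 2 Introduction

The harmonic mean p-value was proposed as a merging method by Wilson (2019), and it is one of the generalized means of Vovk and Wang (2020). For $n\ge2$, let $\Delta_n^+$ be the set of $\mathbf w\in(0,1)^n$ whose components sum to one. For $r<0$, write

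$$
M_r^{\mathbf w}=\Big(\sum_{i=1}^n w_iU_i^r\Big)^{1/r},\qquad R^{\mathbf w}(p)=\mathbb P(M_{-1}^{\mathbf w}\le p).
$$

The harmonic mean is *valid at level $p$* if $R^{\mathbf w}(p)\le p$. It is *sub-uniform* if $R^{\mathbf w}(p)\ge p$ for every $p\in(0,1)$.

Chen, Wang, Wang and Zhu (2024), henceforth CWWZ, prove strict sub-uniformity under negative upper orthant dependence, non-comonotonic extremal mixture copulas, and the Clayton copula with parameter $1$. Under independence, they show that the required multiplier grows like $\log n$. Their dimension-free positive result is that a multiplier of about $1.131$ suffices at levels up to $0.1$ for Clayton copulas with parameter at least $1$. Those copulas have Kendall's tau at least $1/3$. CWWZ ask whether sub-uniformity extends to the Archimedean and elliptical classes, and which dependence structures give the opposite inequality.

Throughout, a *generator* is the Laplace transform $\psi$ of a positive random variable $Y$. These are the generators that define Archimedean copulas in all dimensions. The p-values can then be written as

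$$
U_i=\psi(E_i/Y), \tag{2}
$$

where $E_1,E_2,\dots$ are iid standard exponential and independent of $Y$ (Marshall and Olkin, 1988). By Corollary 5.1.4 of Nelsen (2006) and a change of variable, each pair has Kendall's tau

$$
\tau(\psi)=1-4\int_0^\infty s\,\psi'(s)^2\,\mathrm ds. \tag{3}
$$

We call $\psi$ *$\alpha$-valid* if $R^{\mathbf w}(p)\le p$ for all $n\ge2$, $\mathbf w\in\Delta_n^+$ and $p\in(0,\alpha]$. Define

$$
\tau^*(\alpha)=\inf\{\tau(\psi):\psi\text{ is }\alpha\text{-valid}\}.
$$

Our main result (Theorem 2) is that $\alpha$-valid generators exist for every $\alpha<1$, and

$$
\tau^*(\alpha)\sim\alpha^2\log(1/\alpha)\qquad\text{as }\alpha\to0. \tag{4}
$$

Below this amount of dependence, two equally weighted p-values already give an anti-conservative test at level $\alpha$. Just above it, a suitable copula removes the need for any adjustment, however many p-values are merged. We are not aware of an earlier $\alpha$-valid generator for any $\alpha>0$.

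Section 3 gives lower bounds on the size that hold for all copulas, and shows that they are sharp already in the Archimedean class. Section 4 shows that a textbook family is $\alpha$-valid (Theorem 1). Section 5 proves (4). Section 6 treats elliptical copulas (Theorem 3), and Section 7 concludes.

We always label the weights so that $w_1$ is the largest, and write

$$
\omega=1-w_1,\qquad v=\sum_{i\ne j}w_iw_j=1-\sum_i w_i^2,\qquad \varepsilon_i=\log E_i .
$$

## 3 Some observations and general bounds on the size

We first ask how badly sub-uniformity can fail. The two inequalities below are elementary. The point is that an Archimedean assumption improves neither, and an elliptical assumption does not improve the first.

**Proposition 1.**

(i) *Fix $r\le-1$ and $\mathbf w\in\Delta_n^+$. Every copula satisfies $\mathbb P(M_r^{\mathbf w}\le p)\ge w_1^{1/|r|}p$ for all $p\in(0,1)$. The constant $w_1^{1/|r|}$ cannot be increased within the Archimedean class or within the elliptical class.*

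(ii) *Fix $p\in(0,1)$, and let $q_p\in(0,1)$ solve $\log(1/q)/(1-q)=1/p$. Every copula satisfies $R^{\mathbf w}(p)\ge q_p$. With equal weights, the infimum of $R^{\mathbf w}(p)$ over $n$ and Archimedean copulas is $q_p$.*

*Proof.* (i) The event $U_1\le w_1^{1/|r|}p$ implies $M_r^{\mathbf w}\le p$, which gives the bound.

For sharpness, fix $1<c<w_1^{-1/|r|}$, choose $D$ with $w_1+D^r<c^r$, and put $p=cq$. If $V_1,\dots,V_n\ge q$ and at most one of them is below $Dq$, then $\sum_iw_i(V_i/q)^r<c^r$. Their $r$-mean therefore exceeds $p$.

In (2), let $Y=1$ with probability $1-q$, and $Y=1/k$ otherwise. On $\{Y=1\}$, the p-values converge as $k\to\infty$ to independent uniforms on $(q,1)$. Two of these lie below $Dq$ with probability $O(q^2)$. Hence the limiting size is at most $q+O(q^2)$. Let $q\to0$ and then $c\uparrow w_1^{-1/|r|}$.

For the elliptical class, take the one-sided p-values of $S\mathbf Z$. Here $\mathbf Z$ is standard normal with equal correlations $\rho\in(0,1)$, and, independently, $S=k$ with probability $2q$ and $S=1$ otherwise. On $\{S=1\}$, the p-values converge to $q+(1-2q)\Phi(-Z_i)$. Two of these lie below $Dq$ with probability $o(q)$, by the tail independence of nondegenerate normal pairs (Sibuya, 1960). On $\{S=k\}$, rejection at a level below $1/2$ requires $\max_iZ_i>0$. The limiting size is thus at most $2q\,\mathbb P(\max_iZ_i>0)+o(q)$, and $\mathbb P(\max_iZ_i>0)\to1/2$ as $\rho\uparrow1$.

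(ii) Write $R=R^{\mathbf w}(p)$ and $\mathcal A=\{M_{-1}^{\mathbf w}>p\}$. Then

$$
\frac{1-R}{p}\ge\sum_iw_i\mathbb E[U_i^{-1}\mathbf 1_{\mathcal A}]\ge\int_R^1\frac{\mathrm du}{u}=\log\frac1R .
$$

Since $\log(1/q)/(1-q)$ is decreasing in $q$, we get $R\ge q_p$.

Now use the two-point $Y$ above with $q>q_p$. By dominated convergence, $\mathbb E[U_1^{-1}\mid Y=1]\to\log(1/q)/(1-q)<1/p$ as $k\to\infty$. For a large fixed $k$, the law of large numbers gives $\limsup_nR^{\mathbf w}(p)\le q$. ∎

For example, $q_{0.05}\approx2\times10^{-9}$. Proposition 1 concerns one level at a time, and validity on a whole interval of levels is much more restrictive.

*Remark 1.* Concavity of $t\mapsto\min(t,1/p)$ gives $\mathbb E\min(1/M_{-1}^{\mathbf w},1/p)\ge1+\log(1/p)$. Equivalently,

$$
\int_p^1\frac{R^{\mathbf w}(u)-u}{u^2}\,\mathrm du\ge0 .
$$

Hence no copula satisfies $R^{\mathbf w}(p)\le\kappa p$ throughout $(0,\alpha]$ with $\kappa<1$, and the multiplier $1$ obtained below is optimal. Moreover, validity at all levels in $(0,1)$ forces the p-values to be identical; see Chen, Lin and Wang (2026, Remark 2) and the references there. The restriction $\alpha<1$ is therefore necessary.

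## 4 A deformation of the Clayton copula

For $\theta>0$, let

$$
\psi_\theta(s)=\frac{\theta}{\theta+\log(1+s)} .
$$

This generates family (4.2.19) of Nelsen (2006), with copula $\theta/\log\big(\sum_ie^{\theta/u_i}-(n-1)e^\theta\big)$. As $\theta\downarrow0$, it converges to the Clayton copula with parameter $1$, for which CWWZ prove strict sub-uniformity. At small levels, every member of the family satisfies the opposite inequality.

**Theorem 1.** *There is an absolute constant $K$ such that, for every $\theta>0$, $n\ge2$ and $\mathbf w\in\Delta_n^+$, the generator $\psi_\theta$ satisfies*

$$
R^{\mathbf w}(p)<p\qquad\text{for }0<p\le\frac{\theta}{\theta+K(1+|\log\theta|)} .
$$

*In particular, for each $\alpha<1$, $\psi_\theta$ is $\alpha$-valid when $\theta$ is large enough.*

*Proof.* Let $Y$ be a Gamma variable with unit scale whose shape is exponential with mean $1/\theta$. Its Laplace transform is $\int_0^\infty\theta e^{-\theta k}(1+s)^{-k}\mathrm dk=\psi_\theta(s)$. Let $A=-\log Y$ have density $g$ and survival function $\bar G$.

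Given shape $k$, the density of $A$ is $g_k(a)=\exp(-ka-e^{-a})/\Gamma(k)$, and $g_k'=k(g_{k+1}-g_k)$. Integrating gives $g_k\le k$, and hence $|g_k'|\le k(k+1)$. With $\Theta=\max(\theta,1/\theta)$, it follows that

$$
g\le1/\theta,\qquad\max(1,g,|g'|)\le\Lambda:=3\Theta^2. \tag{5}
$$

Put $h(t)=\log(1+e^t)$, so that $1/U_i=1+h(A+\varepsilon_i)/\theta$. Define $z$ by $1/p=1+h(z)/\theta$. For large $K$, the assumption on $p$ gives $z\ge(K-1)(1+\log\Theta)\ge2$.

We first show that $\bar G$ is convex near $z$. Let $a\in[z/2,3z/2]$ and $c=\theta+a$. We have $1/\Gamma(k)\ge k$ on $(0,1]$ and $1/\Gamma(k)\le2k$ for all $k>0$. Restricting the positive term below to $k\le1/c$, we get

$$
-g'(a)=\theta e^{-e^{-a}}\int_0^\infty(k-e^{-a})\frac{e^{-ck}}{\Gamma(k)}\,\mathrm dk\ge\theta e^{-e^{-a}}\Big(\frac1{9c^3}-\frac{2e^{-a}}{c^2}\Big).
$$

For large $K$ we have $ce^{-a}\le1/36$, so $-g'(a)\ge m:=\theta/(20(\theta+2z)^3)$. Together with (5), this yields

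$$
\bar G''(a)\ge m-2\Lambda e^{|a-z|/8-z/16}\qquad\text{for all }a\in\mathbb R. \tag{6}
$$

Let $\bar\varepsilon=\sum_iw_i\varepsilon_i$ and $\eta_i=\varepsilon_i-\bar\varepsilon$, and put

$$
V=\sum_iw_i\eta_i^2,\qquad W=\sum_iw_i\eta_i^2e^{(|\varepsilon_i|+|\bar\varepsilon|)/8}.
$$

Then $\mathbb EV=v\pi^2/6$. Jensen's inequality gives $\eta_i^2\le\sum_{j\ne i}w_j(\varepsilon_i-\varepsilon_j)^2$ and $\mathbb Ee^{|\bar\varepsilon|/2}\le\mathbb Ee^{|\varepsilon_1|/2}<\infty$. By Hölder's inequality, $\mathbb EW\le Cv$ for an absolute constant $C$.

Let $d$ solve $\sum_iw_ih(z+\eta_i-d)=h(z)$. Rejection is the event $A\ge z-\bar\varepsilon-d$, while $p=\mathbb E\bar G(z-\varepsilon_i)$ for each $i$. Hence $p-R^{\mathbf w}(p)=\mathbb ET_1-\mathbb ET_2$, where

$$
T_1=\sum_iw_i\bar G(z-\varepsilon_i)-\bar G(z-\bar\varepsilon),\qquad T_2=\bar G(z-\bar\varepsilon-d)-\bar G(z-\bar\varepsilon).
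$$

Taylor's formula and (6) give $T_1\ge mV/2-\Lambda e^{-z/16}W$.

We claim that $T_2\le\Lambda t$ for $t=2e^{-z/8}W$. This is clear if $t>1$. If $t\le1$, we use $h''(u)\le e^{-u/8}$ on $\mathbb R$ and $h'\ge1/2$ on $[0,\infty)$ to obtain

$$
\sum_iw_ih(z+\eta_i-t)\le h(z-t)+e^{-z/8}W=h(z-t)+t/2\le h(z).
$$

Thus $d\le t$, and the claim follows from (5). Altogether,

$$
p-R^{\mathbf w}(p)\ge v\Big(\frac{\pi^2m}{12}-3C\Lambda e^{-z/16}\Big).
$$

Since $m\ge1/(540z^3\Theta^4)$, this is positive once $e^{z/16}$ exceeds an absolute multiple of $z^3\Theta^6$. That holds if $K$ is large enough. ∎

## 5 The sharp threshold for Kendall's tau

**Theorem 2.** *For every $\alpha\in(0,1)$, we have $\tau^*(\alpha)\le2\alpha-\alpha^2$. Moreover,*

$$
\lim_{\alpha\to0}\frac{\tau^*(\alpha)}{\alpha^2\log(1/\alpha)}=1 .
$$

We first explain the rate informally. For two independent p-values with equal weights, the size at level $\alpha$ is $\alpha+(\alpha^2/2)\log(2/\alpha-1)$. Suppose instead that, with probability $q$, the p-values coincide and lie below $q$, and that otherwise they are independent on $(q,1)$. For $q$ much smaller than $\alpha$, this lowers the size by about $q$ and makes Kendall's tau about $2q$. Cancelling the excess suggests (4).

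The proof shows that no Archimedean copula is asymptotically more efficient, that no other weights or levels need asymptotically more, and that an Archimedean copula can do the job of this limiting model.

### 5.1 The lower bound

The lower bound holds for every bivariate copula that is concave in each argument, meaning that each p-value is stochastically increasing in the other. Every generator gives such a copula. Indeed, $-\psi'$ is log-convex, so $\psi'(s+t)/\psi'(s)$ is increasing in $s$.

**Proposition 2.** *Let $(U_1,U_2)$ have a copula $C$ that is concave in each argument, with Kendall's tau $\tau$. For $\mathbf w=(1/2,1/2)$ and $\alpha\in(0,1/2)$,*

$$
R^{\mathbf w}(\alpha)\ge\alpha+\frac{\alpha^2}{2}\Big(\log\Big(\frac2\alpha-1\Big)-2\Big)-\frac{\tau}{2-4\alpha}.
$$

*Hence validity at level $\alpha$ requires $\tau\ge(1-2\alpha)\alpha^2\big(\log(2/\alpha-1)-2\big)$.*

*Proof.* Write $a=\alpha/2$ and $M=M_{-1}^{\mathbf w}$. The test rejects if $U_2\le a$. If $U_2=a+t$ with $t>0$, it rejects when $U_1\le a+a^2/t$. For almost every $s<\alpha$ and all $u\in[0,1]$, concavity gives

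$$
\mathbb P(U_1\le u\mid U_2=s)\ge\frac{u-C(u,\alpha)}{1-\alpha}\ge u-\alpha .
$$

Therefore

$$
\mathbb P(M\le\alpha,\,U_2\le\alpha)\ge a+\int_0^a\big(\min\{1,a+a^2/t\}-\alpha\big)\,\mathrm dt=a+a^2\log\frac{1-a}{a}.
$$

The same bound holds with $U_1$ in place of $U_2$. As $M$ lies between $U_1$ and $U_2$, inclusion–exclusion gives

$$
R^{\mathbf w}(\alpha)\ge\alpha+\frac{\alpha^2}{2}\log\Big(\frac2\alpha-1\Big)-C(\alpha,\alpha). \tag{7}
$$

The function $D(u,s)=C(u,s)-us$ is concave in each argument and vanishes on the boundary of the square. Thus $D(u,s)\ge d\,T(u)T(s)$, where

$$
d=D(\alpha,\alpha)\ge0,\qquad T(u)=\min\Big\{\frac u\alpha,\frac{1-u}{1-\alpha}\Big\}.
$$

In particular, $\mathbb E[U_1U_2]=1/4+\iint D\ge(1+d)/4$. Also $T(u)\ge1-u-(1-u/\alpha)_+\ge0$, so

$$
\mathbb E[T(U_1)T(U_2)]\ge\mathbb E[(1-U_1)(1-U_2)]-\alpha\ge\tfrac14-\alpha .
$$

Using $\tau=4\mathbb EC(U_1,U_2)-1$, we obtain

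$$
\tau=4\mathbb E[U_1U_2]-1+4\mathbb ED(U_1,U_2)\ge(2-4\alpha)d .
$$

Substituting $C(\alpha,\alpha)=\alpha^2+d$ into (7) completes the proof. ∎

### 5.2 Truncated Pareto variables

If $1/X$ is uniform on $(q,1)$, then $t\,\mathbb P(X>t)=(1-qt)_+/(1-q)$ for $t\ge1$. The next lemma proves the analogue of (1) for this law and for small perturbations of it, uniformly in the dimension and the weights.

**Lemma 1.** *Fix $c>1/2$, and put*

$$
q=c\alpha^2\log(1/\alpha),\qquad b=1/q,\qquad\ell=\log b,\qquad I=[1/\alpha,\ b(1-\ell^{-3})].
$$

*For each sufficiently small $\alpha$, there is $\delta>0$ with the following property. Let $X,X_1,X_2,\dots$ be iid with a continuous distribution on $(1,\infty)$, and let*

$$
D(t)=t\,\mathbb P(X>t)-\frac{(1-qt)_+}{1-q}.
$$

*Assume that*

(a) *$\mathbb P(X>t)\le1/((1-q)t)$ for $t\ge1$, and $\mathbb EX\le1+\ell$;*

(b) *$|D(t)-D(x)|\le\delta\min(1,|t-x|)$ for $x\in I$ and $t\ge1$.*

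*Then, for all $n\ge2$, $\mathbf w\in\Delta_n^+$ and $x\in I$,*

$$
\mathbb P\Big(\sum_iw_iX_i\ge x\Big)\le\mathbb P(X\ge x)-\delta\omega .
$$

*Proof.* In this proof, $o(1)$ refers to $\alpha\to0$ and is uniform in $n$, $\mathbf w$, $x$ and the law of $X$. For small $\alpha$ we have $\ell/2\le\log x\le\ell$. Put $y=x-1$, $B=b-1$ and $\rho=y/B$, so that $q\le\rho\le1-\ell^{-3}$. Let

$$
Y_i=w_i(X_i-1),\qquad S=\sum_iY_i,\qquad S_i=S-Y_i,\qquad t_i=1+\frac{(y-S_i)_+}{w_i}.
$$

Up to null sets, $\{\sum_jw_jX_j\ge x\}=\{S>y\}=\{X_i>t_i\}$, and $t_i$ is independent of $X_i$. Moreover,

$$
x\mathbf 1_{\{S>y\}}=\sum_iw_it_i\mathbf 1_{\{S>y\}}+G,\qquad G=\mathbf 1_{\{S>y\}}\Big(y-\sum_i(y-S_i)_+\Big).
$$

Take expectations and use $t\,\mathbb P(X>t)=1-\min\{(t-1)/B,1\}+D(t)$. This gives

$$
x\big(\mathbb P(S>y)-\mathbb P(X>x)\big)=\mathbb EG-H+\sum_iw_i\mathbb E[D(t_i)-D(x)], \tag{8}
$$

where $H=\sum_i\mathbb E\min\{w_i,(y-S_i)_+/B\}-\rho$.

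*Step 1: An upper bound on $\mathbb EG$.* Let $\hat Y_i=\min(Y_i,y)$, $Q=\sum_{i\ne j}\hat Y_i\hat Y_j$ and $\eta=\ell^{-1/2}$. If $Y_k$ is the largest summand, then $G\le\min(S_k,y)\le\sum_{j\ne k}\hat Y_j$. If also $S>y$ and $Y_k\le(1-\eta)y$, then $Q\ge yS_k\ge\eta y^2$, and so $G\le Q^2/(\eta y^3)$. Hence

$$
G\le\sum_{i\ne j}\mathbf 1_{\{Y_i>(1-\eta)y\}}\hat Y_j+\frac{Q^2}{\eta y^3}. \tag{9}
$$

Put $\lambda_j=\min\{\log(1+y/w_j),\ell\}$, which is at least $\ell/2$. Assumption (a) gives

$$
\mathbb P(Y_j>u)\le\frac{w_j}{(1-q)(w_j+u)},\qquad\mathbb E\hat Y_j\le\min\Big\{\frac{w_j\lambda_j}{1-q},\,w_j\ell\Big\},\qquad\mathbb E\hat Y_j^2\le3w_jy .
$$

Expand $Q^2$ according to whether two pairs of indices share two, one or no elements. We get

$$
\mathbb EQ^2\le v(18y^2+12y\ell^2+\ell^4)\le20vy^2 .
$$

The last term in (9) thus has mean at most $20v\sqrt\ell/y$. Since $\sum_jw_j(1-w_j)\lambda_j\ge v\ell/2$, it follows that

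$$
\mathbb EG\le\frac{1+o(1)}{y}\sum_jw_j(1-w_j)\lambda_j .
$$

For $j\ge2$ we have $w_1\le1-w_j$ and $\lambda_1\le\lambda_j$. The term $j=1$, which equals $\sum_{j\ge2}w_1w_j\lambda_1$, is therefore at most the sum of the other terms. Also $\lambda_j\le\log x+\log(1/w_j)$, so $2w_j(1-w_j)\lambda_j\le\frac12\log x+1$. Consequently,

$$
\mathbb EG\le(1+o(1))\sum_{j\ge2}\min\Big\{\frac{\log x}{2y},\ \frac{2\ell w_j}{y}\Big\}. \tag{10}
$$

*Step 2: Comparison with $H$.* We have $\min\{w_i,(y-S_i)_+/B\}\ge\min(w_i,\rho)(1-S_i/y)$ and $\mathbb ES_i\le(1-w_i)\ell$. Hence

$$
H\ge\sum_i\min(w_i,\rho)\Big(1-\frac{(1-w_i)\ell}{y}\Big)-\rho. \tag{11}
$$

Suppose first that $w_1\ge\rho$. Let $N=\sum_{j\ge2}\min(w_j,\rho)$, which is at least $\rho\omega$. Then (11) gives $H\ge(1-2\ell/y)N$. As $(\log x)/(x-1)^2$ is decreasing,

$$
\frac{\log x}{2y}=\rho\,\frac{B\log x}{2y^2}\le\frac{\rho}{2c(1-\alpha)^2}.
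$$

Since $\ell/y=o(1)$, (10) now gives $\mathbb EG\le(1/(2c)+o(1))N$. With $c'=(1-1/(2c))/2>0$, we obtain, for small $\alpha$,

$$
H-\mathbb EG\ge c'q\omega. \tag{12}
$$

If instead $w_1<\rho$, then (11) gives $H\ge\ell^{-3}-\ell/y$, and (10) gives $\mathbb EG\le3\ell/y$. So (12) again holds for small $\alpha$.

*Step 3: The perturbation.* We have $w_1|t_1-x|\le\omega y+S_1$. By (b), the last sum in (8) is at most $\delta\omega(1+y+\ell)\le2b\delta\omega$. Take $\delta=c'q^2/3$. By (12), the right-hand side of (8) is then at most $-b\delta\omega$. Dividing by $x\le b$ proves the lemma. ∎

Near the truncation point we use a bound for exponential variables. Comparisons of this type go back to Bock et al. (1987). We need a version with a margin of order $\omega$.

**Lemma 2.** *For $s\ge25$ and $\mathbf w\in\Delta_n^+$, we have $\mathbb P(\sum_iw_iE_i\ge s)\le e^{-s}(1-\omega/2)$.*

*Proof.* If $w_1\ge3/4$, conditioning on $E_2,\dots,E_n$ bounds the probability by

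$$
e^{-s/w_1}\prod_{j\ge2}(1-w_j/w_1)^{-1}\le e^{-s(1+\omega)+2\omega}.
$$

If $w_1<3/4$, we use Chernoff's bound with parameter $1.2$ and the inequality $-\log(1-u)\le3u$ on $[0,0.9]$. This gives the bound $e^{-1.2s+3.6}$. Both bounds are at most $e^{-s-\omega}\le e^{-s}(1-\omega/2)$. ∎

### 5.3 The construction

For $q\in(0,1)$ and $\theta\ge4$, let $\beta=(e\theta)^K$ with $K$ from Theorem 1. Define

$$
L(s)=\log(1+\beta s),\qquad\chi(s)=\frac{\theta}{\theta+L(s)},\qquad\psi(s)=(1-q)e^{-s}+q\chi(s). \tag{13}
$$

Since $\chi(s)=\psi_\theta(\beta s)$, both $\chi$ and $\psi$ are generators. As $|\psi'(s)|\ge(1-q)e^{-s}$, formula (3) gives

$$
\tau(\psi)\le2q-q^2. \tag{14}
$$

**Proposition 3.** *Suppose that either*

(i) *$0<\alpha<q<1$, or*

(ii) *$q=c\alpha^2\log(1/\alpha)$, where $c>1/2$ and $\alpha$ is sufficiently small depending on $c$.*

*Then, for all sufficiently large $\theta$, the generator (13) satisfies $R^{\mathbf w}(p)<p$ for all $n\ge2$, $\mathbf w\in\Delta_n^+$ and $p\in(0,\alpha]$.*

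*Proof.* We fix $\alpha$ and $q$, and put $b=1/q$ and $\ell=\log b$. Limits now refer to $\theta\to\infty$, and all estimates are uniform in $n$ and $\mathbf w$.

Write $f=1/\psi$ and $p=\psi(s)$. Let $Y'$ have Laplace transform $\chi$. By (2),

$$
R^{\mathbf w}(p)-p=(1-q)J_1+qJ_2, \tag{15}
$$

where

$$
J_1=\mathbb P\Big(\sum_iw_if(E_i)\ge f(s)\Big)-e^{-s},\qquad J_2=\mathbb P\Big(\sum_iw_if(E_i/Y')\ge f(s)\Big)-\chi(s).
$$

Let $s_*=\sqrt{\log\theta}$. We have $1-\chi=O(\theta^{-1}\log\theta)$ on $[0,s_*]$, and $t|\chi'(t)|\le\chi(t)^2/\theta$ for all $t>0$. In particular, $e^t\chi(t)$ is increasing on $[1,\infty)$. Also, $f$ converges to

$$
f_\infty(t)=\frac1{q+(1-q)e^{-t}},
$$

and $f'$ converges to $f_\infty'$, uniformly on compact subsets of $(0,\infty)$.

*Step 1: Tangent bounds.* Put $t_0=\ell+4$. We claim that, for large $\theta$, $f$ is a concave function of $L(t)$ on $t\ge t_0$. Write

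$$
u=(1-q)e^{-t},\qquad\tilde u=q\chi(t),\qquad\sigma=t+1/\beta,\qquad m=\theta+L(t).
$$

With dots denoting derivatives in $L$, we have $\dot\psi=-u\sigma-\tilde u/m$ and $\ddot\psi=u(\sigma^2-\sigma)+2\tilde u/m^2$. For $t\ge t_0$ we have $\tilde u\ge4u$, $\sigma\ge4$ and $m\ge4$. Hence

$$
\psi\ddot\psi-2\dot\psi^2\ge u\sigma\big(\tilde u(\sigma-1-4/m)-2u\sigma\big)\ge0,
$$

which proves the claim. Since $L$ is concave and $f$ is increasing, $f$ is also concave in $t$ on $[t_0,\infty)$.

Let $h$ be either $L$ or the identity. Suppose that some $s\ge t_0$ satisfies

$$
f(s)-h(s)\frac{\mathrm df}{\mathrm dh}(s)\ge f(t_0). \tag{16}
$$

Then $f$, as a function of $h$, lies below its tangent at $s$ for all $t\ge0$. This follows from concavity for $t\ge t_0$, and from (16) and monotonicity for $t<t_0$. Consequently, for all $t_1,\dots,t_n\ge0$,

$$
\sum_iw_if(t_i)\ge f(s)\quad\Longrightarrow\quad\sum_iw_ih(t_i)\ge h(s). \tag{17}
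$$

By concavity, (16) and (17) persist for all larger $s$.

*Step 2: The range $s\ge s_*$.* We have $f(s_*)\to b>f_\infty(t_0)$. At $s_*$, we also have

$$
L\,\frac{\mathrm df}{\mathrm dL}=Lf^2\Big(u\sigma+\frac{\tilde u}{m}\Big)=O\big((s_*e^{-s_*}+\theta^{-1})\log\theta\big)\to0 .
$$

So, for large $\theta$, (17) holds with $h=L$ for all $s\ge s_*$.

The conclusion of (17) is then equivalent to $\sum_iw_i/\chi(t_i)\ge1/\chi(s)$. The generators $\chi$ and $\psi_\theta$ give the same copula, and $L(s)\ge\log\beta=K(1+\log\theta)$. Theorem 1 therefore gives $J_2<0$. By concavity of $L$, the conclusion of (17) also implies $\sum_iw_it_i\ge s$, so Lemma 2 gives $J_1<0$.

In case (i), $\psi(s_*)\to q>\alpha$, so this step covers every $p\le\alpha$. From now on we assume (ii), with $s\le s_*$ and $\psi(s)\le\alpha$. Note that $s\ge1$ when $\alpha$ is small.

*Step 3: A negative bound on $J_1$.* We show that

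$$
J_1\le-\tfrac12e^{-s_*}\omega. \tag{18}
$$

Let $s_1=\ell+2\log\ell$. Then

$$
f_\infty(s_1)=\frac{b}{1+(1-q)\ell^{-2}},\qquad s_1f_\infty'(s_1)\le\frac{2b}{\ell},\qquad f_\infty(t_0)\le0.99\,b .
$$

For small $\alpha$ and then large $\theta$, we thus have $s_1\ge\max(25,t_0)$ and $f(s_1)<b(1-\ell^{-3})$, and (16) holds at $s_1$ with $h$ the identity. For $s_1\le s\le s_*$, (18) follows from (17) and Lemma 2.

For $s\le s_1$, we have $f(s)\in I$, and we apply Lemma 1 to $X_i=f(E_i)$. The tail bound in (a) follows from $\psi(t)\ge(1-q)e^{-t}$. For the mean, $f\le f_\infty/\chi\le f_\infty+bL/\theta$ gives

$$
\mathbb EX\le\frac{\ell}{1-q}+o(1)<1+\ell .
$$

To check (b), write $t=f(r)$. Then

$$
t\,\mathbb P(X>t)=te^{-r}=\frac{1-qt\chi(r)}{1-q}.
$$

If $r\le s_*$, this gives $|D(t)|\le qt(1-\chi(r))/(1-q)=o(1)$. If $r>s_*$, then $te^{-r}\le be^{-s_*}/\chi(s_*)=o(1)$ and $(1-qt)_+=o(1)$. Hence $\sup|D|\to0$.

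Now let $t$ range over a compact neighbourhood of $I$ in $(1,b)$. There $D(t)=qt(1-\chi(r))/(1-q)$, and $r$ stays in a compact subset of $(0,\infty)$. On that subset, $\chi\to1$, $\chi'\to0$ and $f'\to f_\infty'>0$ uniformly, so $D'\to0$ uniformly on the neighbourhood. These two convergences imply (b) for large $\theta$. Lemma 1 gives $J_1\le-\delta\omega$, which implies (18) for large $\theta$.

*Step 4: $J_2$ is negligible.* We show that

$$
J_2\le\theta^{-1/2+o(1)}\omega. \tag{19}
$$

If $\omega\ge\theta^{-1/2}$, this follows from $J_2\le1-\chi(s)=O(\theta^{-1}\log\theta)$. Suppose that $\omega<\theta^{-1/2}$.

Let $F(a)=f(e^a)$ and $z=\log s$. For large $\theta$ we have $1/\chi(t)\le2+t$, so

$$
(1-q)te^{-t}\le tf'(t)\le b^2t(2+t)^2e^{-t}+b/\theta .
$$

Thus $F'$ is bounded on $\mathbb R$, uniformly in $\theta$, and $F'\ge(1-q)e^{-1-s_*}$ on $[z-1,z]$. Therefore

$$
\kappa:=\frac{\sup_{\mathbb R}F'}{\inf_{[z-1,z]}F'}=O(e^{s_*})=\theta^{o(1)} .
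$$

Let $A=-\log Y'$, whose density is at most $1/\theta$ by (5). Let $\Xi=\sum_{j\ge2}w_j|\varepsilon_j-\varepsilon_1|$, so that $\mathbb E\Xi^2=O(\omega^2)$. The event in $J_2$ implies $F(A+\varepsilon_1)\ge F(z)-\Xi\sup F'$. When $\kappa\Xi<1$, this forces $A+\varepsilon_1\ge z-\kappa\Xi$. Since $\mathbb P(A+\varepsilon_1\ge z)=\chi(s)$,

$$
J_2\le\frac{\kappa\,\mathbb E\Xi}{\theta}+\mathbb P(\kappa\Xi\ge1)=O\Big(\frac{\kappa\omega}{\theta}+\kappa^2\omega^2\Big).
$$

This proves (19). As $e^{-s_*}=\theta^{-o(1)}$, the bounds (18) and (19) make (15) negative for large $\theta$. ∎

*Proof of Theorem 2.* For the first statement, use Proposition 3 (i) and (14), and let $q\downarrow\alpha$. By Proposition 3 (ii) and (14), the upper limit of $\tau^*(\alpha)/(\alpha^2\log(1/\alpha))$ is at most $2c$ for every $c>1/2$. By Proposition 2, the lower limit is at least $1$. ∎

*Remark 2.* Under the copulas of Proposition 3, the losses $1/U_i$ have infinite mean, yet Value-at-Risk is subadditive for all portfolios with positive weights at every confidence level from $1-\alpha$ upwards. Under independence, it is strictly superadditive at every level.

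## 6 Elliptical copulas

CWWZ present simulations suggesting sub-uniformity for a t-copula with four degrees of freedom. The next result shows that an arbitrarily small admixture of five degrees of freedom rules it out. Let $t_\nu(\Sigma)$ be the centred multivariate Student law with $\nu$ degrees of freedom and correlation parameter $\Sigma$.

**Theorem 3.** *Let $\nu>1$, $\lambda\in(0,1)$ and $\mathbf w\in\Delta_n^+$, and let $\Sigma$ be a correlation matrix of rank at least two. If $(U_1,\dots,U_n)$ follows the copula of the elliptical law $(1-\lambda)t_\nu(\Sigma)+\lambda t_{\nu+1}(\Sigma)$, then*

$$
R^{\mathbf w}(p)=p-\gamma p^{1+1/\nu}+o(p^{1+1/\nu})\qquad\text{as }p\to0,
$$

*for a constant $\gamma=\gamma(\nu,\lambda,\Sigma,\mathbf w)>0$.*

The expansion comes from inverting the common scale factor, a method that Liu (2026) applies to the t-copula. What is new is the choice of mixture and the sign of the coefficient for every $\Sigma$.

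*Proof.* The law is that of $\mathbf T=S\mathbf Z$, where $\mathbf Z\sim\mathrm N(0,\Sigma)$ is independent of $S>0$. Expanding the chi-squared distribution functions at zero gives constants $a,d>0$ with

$$
\mathbb P(S>s)=as^{-\nu}+ad\,s^{-\nu-1}+O(s^{-\nu-2}), \tag{20}
$$

uniformly over $s>0$. By symmetry, we may take $U_i=\bar F(T_i)$, where $\bar F$ is the marginal survival function.

Let $m_j=\mathbb E(Z_1)_+^j$, $\mu=m_{\nu+1}/m_\nu$ and $k=d\mu/\nu$. By (20), $(am_\nu/\bar F(t))^{1/\nu}=t-k+o(1)$ as $t\to\infty$. So, for each $\eta\in(0,k)$, there is $C$ such that

$$
(t-k-\eta)_+^\nu-C\le\frac{am_\nu}{\bar F(t)}\le(t-k+\eta)_+^\nu+C\qquad\text{for all }t\in\mathbb R .
$$

Put $N(\mathbf x)=(\sum_iw_i(x_i)_+^\nu)^{1/\nu}$ and $y=(am_\nu/p)^{1/\nu}$. Since $\nu>1$, we have $(y^\nu\pm C)^{1/\nu}=y+o(1)$. Hence $R^{\mathbf w}(p)$ lies between two probabilities of the form

$$
\mathbb P\big(N(S\mathbf Z-j\mathbf 1)\ge y'\big),\qquad j=k\pm\eta,\quad y'=y+o(1). \tag{21}
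$$

The function $N$ is increasing and sublinear, with $N(\mathbf 1)=1$. If $N(\mathbf Z)=0$, the event in (21) does not occur. Otherwise it is $\{S\ge(y'+\zeta)/N(\mathbf Z)\}$ for some $\zeta=\zeta(\mathbf Z,y')\in[0,j]$. By differentiability of $N$ at $\mathbf Z$,

$$
\zeta\to j\,\mathbf 1\cdot\nabla N(\mathbf Z)=jN(\mathbf Z)^{1-\nu}\sum_iw_i(Z_i)_+^{\nu-1}\qquad\text{as }y\to\infty.
$$

We now apply (20), dominated convergence and $\mathbb EN(\mathbf Z)^\nu=m_\nu$, and then let $\eta\to0$. This gives

$$
\frac{R^{\mathbf w}(p)}{p}=1+\frac{d}{m_\nu y}\Big(\sum_iw_iB_i+o(1)\Big),\qquad B_i=\mathbb E\big[N(\mathbf Z)(Z_i)_+^{\nu-1}(Z_i-\mu)\big].
$$

It remains to show that $B_i<0$. Write $\mathbf Z=Z_i\boldsymbol\rho+\mathbf W$, where $\boldsymbol\rho$ is the $i$th column of $\Sigma$. The vector $\mathbf W$ is centred normal and independent of $Z_i$, and it is nonzero by the rank assumption.

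The function $\phi(u)=\mathbb EN(\boldsymbol\rho+u\mathbf W)$ is convex and even, so it is nondecreasing on $[0,\infty)$. It is unbounded because $\mathbb EN(\mathbf W)>0$. Since $\mathbb E[(Z_i)_+^\nu(Z_i-\mu)]=0$,

$$
B_i=\mathbb E\Big[\mathbf 1_{\{Z_i>0\}}Z_i^\nu(Z_i-\mu)\big(\phi(1/Z_i)-\phi(1/\mu)\big)\Big].
$$

The integrand is nonpositive, and it is negative for small $Z_i>0$. Hence $B_i<0$. ∎

Theorem 3 includes the identity matrix, for which Kendall's tau is zero. Thus the concavity assumption in Proposition 2 cannot be dropped.

## 7 Conclusion

Among Archimedean copulas defined in all dimensions, the least Kendall's tau that allows the unadjusted harmonic mean to be valid for all dimensions, weights and levels up to $\alpha$ is asymptotic to $\alpha^2\log(1/\alpha)$ (Theorem 2). A standard one-parameter family achieves this validity for any prescribed $\alpha<1$, with stronger dependence (Theorem 1). Sub-uniformity also fails at all sufficiently small levels for certain Student mixtures (Theorem 3), and at a single level it can fail by the largest possible factor in both classes (Proposition 1).

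These are results about particular copulas. A value of Kendall's tau above the threshold does not by itself guarantee validity. We have not computed the constant $K$ in Theorem 1, or how small $\alpha$ must be in Proposition 3 (ii). The range of levels in Theorem 3 may depend on the correlation matrix and the weights. Finally, our examples do not contradict sub-uniformity for the Gaussian, t, Clayton or Gumbel families. They show that a proof for those families must use more than membership in the elliptical or Archimedean class.

## References

Bock, M. E., Diaconis, P., Huffer, F. W. and Perlman, M. D. (1987). Inequalities for linear combinations of gamma random variables. *Canadian Journal of Statistics*, 15, 387–395.

Chakraborty, P., Guo, F. R., Shedden, K. and Stoev, S. (2025). On the universal calibration of heavy-tailed combination tests. arXiv:2509.12066.

Chen, Y., Embrechts, P. and Wang, R. (2025). An unexpected stochastic dominance: Pareto distributions, dependence, and diversification. *Operations Research*; arXiv:2208.08471.

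Chen, Y., Lin, L. and Wang, R. (2026). Universal Value-at-Risk superadditivity. arXiv:2606.22884.

Chen, Y. and Shneer, S. (2024). Risk aggregation and stochastic dominance for a class of heavy-tailed distributions. arXiv:2408.15033.

Chen, Y., Wang, R., Wang, Y. and Zhu, W. (2024). Sub-uniformity of harmonic mean p-values. arXiv:2405.01368.

Gui, L., Mao, T., Wang, J. and Wang, R. (2025). Validity and power of heavy-tailed combination tests under asymptotic dependence. arXiv:2508.05818.

Ibragimov, R. and Walden, J. (2007). The limits of diversification when losses may be large. *Journal of Banking and Finance*, 31, 2551–2569.

Liu, T. (2026). Copula geometry and second-order calibration of heavily right aggregation. arXiv:2609.29658.

Marshall, A. W. and Olkin, I. (1988). Families of multivariate distributions. *Journal of the American Statistical Association*, 83, 834–841.

Miao, Z., Chen, Y. and Li, H. (2026). Risk sharing for background risk models with infinite mean. arXiv:2611.27485.

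Nelsen, R. B. (2006). *An Introduction to Copulas*. Second edition, Springer.

Sibuya, M. (1960). Bivariate extreme statistics, I. *Annals of the Institute of Statistical Mathematics*, 11, 195–210.

Vovk, V. and Wang, R. (2020). Combining p-values via averaging. *Biometrika*, 107, 791–808.

Wilson, D. J. (2019). The harmonic mean p-value for combining dependent tests. *Proceedings of the National Academy of Sciences*, 116, 1195–1200.
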